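\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}

\title{An elementary proof of the phase transitions for unregularized
M-estimators in single index models}
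\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian single index model with $n/p\to\delta$, the limiting behavior of
an unregularized M-estimator is described by three nonlinear equations.
\citet{KB25} proved that these equations are solvable exactly when $\delta$
exceeds an explicit threshold $\delta_\infty$, and that the solution is then
unique. Their proof uses Lagrange multipliers for a convex program in a Hilbert
space. We give a short proof that optimizes over two real variables. Once the
first equation is solved by the intermediate value theorem, the other two define
a map of the half-plane. This map strictly lowers the expected loss except at a
fixed point, and for $\delta>\delta_\infty$ it preserves a compact set. We also
derive the transition for the existence of the estimator from a least squares
computation, without the kinematic formula. Both proofs are self-contained, and
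neither needs the uniform growth assumption of the original theorems.
\end{abstract}

\section{Introduction}

Consider i.i.d.\ pairs $(\bx_i,y_i)_{i\in[n]}$ with $\bx_i\sim N(0,I_p)$ and
$y_i\in\mathcal Y\subset\R$. The conditional law of $y_i$ given $\bx_i$ is a
fixed function of $\bx_i^\top\bw$, for a unit vector $\bw\in\R^p$. Given convex
losses $(\ell_y)_{y\in\mathcal Y}$, an M-estimator is a vector attaining
\begin{equation}\label{eq:inf}
\inf_{\bb\in\R^p}\sum_{i=1}^n\ell_{y_i}(\bx_i^\top\bb).
\end{equation}
We let $n,p\to\infty$ with $n/p\to\delta\in(1,\infty)$. Let $(U,Y)$ be a copy of
$(\bx_i^\top\bw,y_i)$, let $G\sim N(0,1)$ be independent of it, and write
$\prox[f](z)=\argmin_x\{(z-x)^2/2+f(x)\}$. The asymptotic theory of the
estimator \citep{SC19} is expressed through the following system in
$(\gamma,a,\sigma)\in\R_{>0}\times\R\times\R_{>0}$:
\begin{equation}\label{eq:system}
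\begin{aligned}
\gamma^{-2}\delta^{-1}\sigma^2&=\E[\ell_Y'(\prox[\gamma\ell_Y](aU+\sigma G))^2],\\
0&=\E[U\ell_Y'(\prox[\gamma\ell_Y](aU+\sigma G))],\\
\sigma(1-\delta^{-1})&=\E[G\prox[\gamma\ell_Y](aU+\sigma G)].
\end{aligned}
\end{equation}

When some of the losses are monotone, \eqref{eq:inf} may have no minimizer and
\eqref{eq:system} may have no solution. For binary responses, the threshold for
\eqref{eq:inf} was found by \citet{Cover65} under the null and by \citet{CS20}
in the logistic model. For the system, \citet{SCC19} settled the logistic loss
under the null. \citet{TPT20} proved uniqueness for a class of binary models,
and conjectured for the logistic loss that the two problems have the same
threshold. \citet{KB25} established this for general single index models.

Theirs is the only proof we know in this generality. Following \citet{MRSY19},
\citet{CMW23} and \citet{BK23}, it replaces \eqref{eq:system} by a constrained
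convex program over square integrable random variables. One then constructs a
Lagrange multiplier, shows that it is positive and unique, rules out a
degenerate minimizer, and translates the optimality conditions back into
\eqref{eq:system}. Coercivity in the Hilbert space takes a separate analysis of
a projection onto a cone, followed by a truncation argument.

This paper gives simpler proofs of both of their theorems.
\begin{itemize}
\item For the system, which is our main concern, we minimize a lower
semicontinuous function over a compact subset of the plane. We use no Lagrange
multipliers, subdifferentials or weak compactness, and we never differentiate an
expectation.
\item For the estimator, we replace the approximate kinematic formula of
\citet{ALMT14} by a direct computation with the signs of least squares
residuals.
\end{itemize}

\section{Main Result}

A strictly convex function on $\R$ is coercive, strictly increasing or strictly
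decreasing. We record which case occurs through the map
\[
\Pi_y(x)=\begin{cases}
x&\text{if $\ell_y$ is coercive},\\
\max(x,0)&\text{if $\ell_y$ is increasing},\\
\min(x,0)&\text{if $\ell_y$ is decreasing},
\end{cases}
\]
which is $1$-Lipschitz and positively homogeneous.

\begin{example}
The logistic loss $\log(1+e^{-yt})$ is increasing for $y=-1$ and decreasing for
$y=1$. The Poisson loss $e^t-yt$ is increasing for $y=0$ and coercive for
$y\ge1$.
\end{example}

We write $\|V\|=\E[V^2]^{1/2}$ for random variables and $\|\cdot\|_2$ for the
Euclidean norm. The following assumption is in force throughout.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item Each $\ell_y$ is $C^1$ and strictly convex, and $\ell_y(x)$ is measurable
in $y$.
\item $\E[\ell_Y(0)-\inf_x\ell_Y(x)]<\infty$.
\item The event $\Omega=\{\ell_Y\text{ is monotone}\}$ has positive probability.
\item $\|\Pi_Y(U)\|>0$ and $\|\Pi_Y(-U)\|>0$.
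\end{enumerate}
\end{assumption}

These conditions are implied by those of \citet{KB25}. Item 4 restates their
Assumption 2.4, and items 1 and 3 are part of their Assumption 2.5. They require
$\ell_Y(G)$ and $\inf_x\ell_Y(x)$ to be integrable, which gives item 2 because
$\ell_Y(0)\le\E[\ell_Y(G)\mid Y]$. We do not need their Assumption 2.5(4), a
linear lower bound on $\ell_y$ with a slope uniform in $y$ and moment conditions
on the intercept.

In our notation, their threshold is
\begin{equation}\label{eq:threshold}
\frac1{\delta_\infty}=\min_{t\in\R}\varphi(t),
\qquad \varphi(t)=\|\Pi_Y(G+tU)\|^2 .
\end{equation}
The function $\varphi$ is finite and convex. It is coercive by item 4, since
$\sqrt{\varphi(t)}\ge\|\Pi_Y(tU)\|-1$, so the minimum is attained. The next two
statements are Theorems 2.6 and 2.7 of \citet{KB25}, under
Assumption~\ref{as}.

\begin{theorem}\label{thm:estimator}
The probability that \eqref{eq:inf} has a minimizer tends to $1$ when
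$\delta>\delta_\infty$, and to $0$ when $\delta<\delta_\infty$.
\end{theorem}

\begin{theorem}\label{thm:system}
Let $\delta>1$. The number of solutions of \eqref{eq:system} is
\begin{itemize}
\item zero when $\delta\le\delta_\infty$;
\item exactly one when $\delta>\delta_\infty$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:estimator} is proved in Appendix~\ref{app:estimator}.
Theorem~\ref{thm:system} does not depend on it. We deduce it in the next section
from five short lemmas, proved in
Appendices~\ref{app:setup}--\ref{app:threshold}.

Subtracting a constant from $\ell_y$ affects neither theorem. After discarding a
null set of values of $y$, we may therefore assume that $\inf\ell_y=0$ and
$\E[\ell_Y(0)]<\infty$. For each $y$ there is then a finite constant $c_y$ with
\begin{equation}\label{eq:growth}
|\Pi_y(x)|\le c_y\,(1+\ell_y(x))\qquad\text{for all }x\in\R.
\end{equation}
Indeed, $\ell_y$ lies above a tangent line of positive slope unless it is
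decreasing, and above one of negative slope unless it is increasing.

\section{Two Dimensional Optimization Problem}\label{sec:plane}

Put $\kappa=1/\delta\in(0,1)$. For $\theta=(a,\sigma)$ in the half-plane
$\Theta=\R\times\R_{>0}$, let $Z_\theta=aU+\sigma G$. The point
$P=\prox[\gamma\ell_Y](Z_\theta)$ is characterized by
$Z_\theta-P=\gamma\ell_Y'(P)$. Hence the first equation of \eqref{eq:system}
says that $\|Z_\theta-P\|=\sqrt\kappa\,\sigma$. We use it to eliminate $\gamma$.

\begin{lemma}[First equation]\label{lem:first}
For each $\theta\in\Theta$ there is exactly one $\gamma_\theta>0$ for which
\[
P_\theta=\prox[\gamma_\theta\ell_Y](Z_\theta),\qquad
R_\theta=Z_\theta-P_\theta=\gamma_\theta\,\ell_Y'(P_\theta)
\]
satisfy $\|R_\theta\|=\sqrt\kappa\,\sigma$. Moreover,
$M(\theta):=\E[\ell_Y(P_\theta)]$ is finite.
\end{lemma}

The other two equations say that $\theta$ is a fixed point of the map
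\[
T(\theta)=(a^+,\sigma^+):=\Bigl(\E[UP_\theta],\ \frac{\E[GP_\theta]}{1-\kappa}\Bigr),
\]
or equivalently that
\begin{equation}\label{eq:fixed}
\E[UR_\theta]=0,\qquad \E[GR_\theta]=\kappa\sigma .
\end{equation}
Thus the solutions of \eqref{eq:system} are exactly the triples
$(\gamma_\theta,\theta)$ with $T(\theta)=\theta$. By the Cauchy--Schwarz
inequality, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:half}
\frac{\sigma^+}{\sigma}=\frac{1-\E[GR_\theta]/\sigma}{1-\kappa}
\ge\frac{1-\sqrt\kappa}{1-\kappa}>\frac12 .
\end{equation}
In particular, $T$ maps $\Theta$ into itself. The main observation is that $T$
lowers $M$.

\begin{lemma}[Descent]\label{lem:descent}
The function $M$ is lower semicontinuous on $\Theta$, and
$M(T(\theta))<M(\theta)$ whenever $T(\theta)\ne\theta$.
\end{lemma}

A minimizer of $M$ over any set preserved by $T$ is therefore a fixed point. To
find a compact such set, we must keep away from the line $\sigma=0$ and from
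infinity. The first is possible for every $\delta>1$, and uniqueness also holds
for every $\delta>1$.

\begin{lemma}[Non-degeneracy]\label{lem:nondeg}
For each bounded set $B\subset\Theta$ there is $\varepsilon>0$ such that
$\sigma^+\ge\sigma$ for all $\theta\in B$ with $\sigma\le2\varepsilon$.
\end{lemma}

\begin{lemma}[Uniqueness]\label{lem:unique}
The map $T$ has at most one fixed point.
\end{lemma}

The threshold appears at infinity. For the loss of $P_\theta=Z_\theta-R_\theta$
to stay bounded as $\theta$ grows, $R_\theta$ must cancel $\Pi_Y(Z_\theta)$ to
leading order. The squared norms of these two variables are $\kappa\sigma^2$ and
$\varphi(a/\sigma)\sigma^2$, so we are led to compare $\kappa$ with
$\min\varphi$.

\begin{lemma}[Threshold]\label{lem:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] If $T$ has a fixed point, then $\delta>\delta_\infty$.
\item[(ii)] If $\delta>\delta_\infty$, then the sublevel sets of $M$ are bounded.
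\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
By Lemmas~\ref{lem:unique} and~\ref{lem:threshold}(i), it remains to find a
fixed point when $\delta>\delta_\infty$. The set
$B=\{\theta\in\Theta:M(\theta)\le M(0,1)\}$ is bounded by
Lemma~\ref{lem:threshold}(ii). Take $\varepsilon\in(0,1]$ as in
Lemma~\ref{lem:nondeg}, and let
\[
K=\{\theta\in B:\sigma\ge\varepsilon\}.
\]
This set contains $(0,1)$, and it is compact because $M$ is lower
semicontinuous. For $\theta\in K$ we have $T(\theta)\in B$ by
Lemma~\ref{lem:descent}. We also have $\sigma^+\ge\varepsilon$, by
Lemma~\ref{lem:nondeg} if $\sigma\le2\varepsilon$ and by \eqref{eq:half}
otherwise. So $T(K)\subset K$. The function $M$ attains its minimum over $K$,
and by Lemma~\ref{lem:descent} the minimizer is fixed by $T$.
\end{proof}

The function $M$ has clear antecedents. It is the single index analogue of the
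scalar potential of \citet{TAH18}. In the linear model,
\citet[Lemma 2.3]{BK23} identified that potential with the least expected loss
over a ball in $L^2$. Likewise, $M(\theta)$ is the least value of
$\E[\ell_Y(P)]$ over $\|P-Z_\theta\|\le\sqrt\kappa\,\sigma$, and the program of
\citet{KB25} amounts to minimizing over all these balls at once. The map $T$
resembles the state evolution of \citet{DM16} and \citet{SC19}, in which
$\gamma$ is calibrated by the third equation. What we add is that calibrating it
by the first equation gives a descent map, which takes the place of all the
optimality conditions. The proofs of Lemmas~\ref{lem:unique}
and~\ref{lem:threshold}(ii) adapt the usual monotonicity and recession arguments
of convex analysis.

\appendix

\section{Derivation of the threshold from least squares:
Theorem~\ref{thm:estimator}}\label{app:estimator}

Let $n\ge p\ge2$. After a rotation, $\bw=\be_1$. Write the design matrix as
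$X=[\bu,W,\bg]$, where $W$ has $p-2$ columns. The matrix $[W,\bg]$ is standard
Gaussian and independent of $(\bu,\by)$. For $\bz\in\R^n$ put
$\Pi\bz=(\Pi_{y_i}(z_i))_{i\in[n]}$, and define
\[
\mathcal B=\{\bb:\Pi(X\bb)=0\},\qquad
\pi_n=\PP(\exists\,\bb\in\mathcal B:\ b_p=1),\qquad
D=\inf_{t\in\R}\|\Pi(\bg+t\bu)\|_2^2 .
\]

\begin{lemma}\label{lem:signs}
There is a random variable $N$ such that $\pi_n=\PP(N<p)$ and
$\E[(D-N)^2]\le2n$.
\end{lemma}

The two assertions are instances of the conic Crofton and Steiner formulas; see
\citet{MT14} and \citet{AL17}, who also argue face by face, and \citet{Kuc24} for
the use of such formulas in linear separability. In our setting a direct proof
is short.

\begin{proof}
We work conditionally on $(\bu,\by)$, with all $u_i\ne0$, and average at the
end. Let $A=[\bu,W]$, and minimize $\|\Pi\bz\|_2^2$ over $\bz\in\bg+\range A$.
The vector $\bz-\Pi\bz$ is the projection of $\bz$ onto the cone
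$C=\{\bv:\Pi\bv=0\}$. So the problem amounts to projecting $\bg$ onto
$C+\range A$, which is polyhedral and hence closed. It follows that the minimum
is attained and that $\Pi\bz$ is the same for all minimizers. Let $S_p\subset[n]$
be its support, so that $\pi_n=\PP(S_p=\emptyset)$. Define $S_2$ in the same way
with $W$ deleted, and set $N=|S_2|$.

The objective is convex with gradient $2\Pi\bz$, so $\bz$ is optimal if and only
if $A^\top\Pi\bz=0$. Almost surely, any $p-1$ rows of $A$ are linearly
independent. Hence $S_p$ is empty or has at least $p$ elements.

Fix $S\subset[n]$ with $|S|\ge p$, and let a subscript $S$ select the rows in
$S$. From now on, $\bz$ denotes the unique point of $\bg+\range A$ with
$A_S^\top\bz_S=0$; it is the residual of least squares fitted on those rows.
Each coordinate of $\Pi\bv$ equals $v_i$ or $0$, so the optimality condition
shows that $S_p=S$ if and only if $\Pi\bz$ has support $S$. This event depends
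only on the signs of the coordinates of $\bz$.

To find the law of these signs, first fit the column $\bu$. With
$Q\bv=\bv-\bu\,(\bu_S^\top\bv_S)/\|\bu_S\|_2^2$, we have
\[
\bz=Q\bg+QW\bm\beta,\qquad
\bm\beta=\argmin_{\bm\beta'}\|(Q\bg)_S+(QW)_S\bm\beta'\|_2 .
\]
If $\bv$ is standard Gaussian, then $(Q\bv)_S$ is standard Gaussian in the
hyperplane $H=\bu_S^\perp\subset\R^S$. It is independent of $(Q\bv)_{S^c}$,
which is a function of $\bu_S^\top\bv_S$ and $\bv_{S^c}$. Applying this to each
column of $[W,\bg]$ gives two facts.
\begin{itemize}
\item The vector $\bz_S$ is the component of $(Q\bg)_S$ orthogonal to
$p-2<\dim H$ independent standard Gaussian vectors of $H$. So it is almost
surely nonzero, and its direction is uniform in $H$.
\item The rows $S$ of $Q[W,\bg]$ determine $\bz_S$ and $\bm\beta$. Given these
rows, $\bz_{S^c}/(1+\|\bm\beta\|_2^2)^{1/2}$ has the law of $(Q\bg)_{S^c}$.
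\end{itemize}
The signs of $\bz$ therefore have the same joint law as those of $Q\bg$, which
is the residual when $W$ is deleted. Thus $\PP(S_p=S)=\PP(S_2=S)$. Summing over
all $S$ with $|S|\ge p$ gives $1-\pi_n=\PP(N\ge p)$.

Finally, let $|S|\ge2$. The event $\{S_2=S\}$ depends only on $(Q\bg)_{S^c}$ and
the direction of $(Q\bg)_S$. It is thus independent of
$\|(Q\bg)_S\|_2^2\sim\chi^2_{|S|-1}$, which equals $D$ on that event. So the
conditional mean of $(D-N)^2$ on $\{S_2=S\}$ is $2(|S|-1)+1\le2n$. On
$\{S_2=\emptyset\}$ we have $D=N=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
The first and last steps follow \citet{CS20} and \citet{KB25}. Almost surely $X$
is injective. If $\mathcal B$ contains some $\bb\ne0$, then adding $\bb$ to any
vector strictly lowers the objective in \eqref{eq:inf}. If $\mathcal B=\{0\}$,
then $\|\Pi(X\bb)\|_2\ge c\|\bb\|_2$ for some $c>0$, by compactness of the
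sphere, and the objective is coercive by \eqref{eq:growth}. So a minimizer
exists if and only if $\mathcal B=\{0\}$.

The law of the cone $\mathcal B$ is invariant under orthogonal maps fixing
$\be_1$. Hence $\pi_n=\PP(\exists\,\bb\in\mathcal B:\bv^\top\bb>0)$ for an
independent uniform unit vector $\bv\perp\be_1$. Given
$\mathcal B\not\subset\R\be_1$, this event has probability at least $1/2$.
Therefore
\[
\pi_n\le\PP(\mathcal B\ne\{0\})
\le2\pi_n+\PP(\Pi_Y(U)=0)^n+\PP(\Pi_Y(-U)=0)^n .
\]
The last two terms tend to $0$ by item 4 of Assumption~\ref{as}.

By the law of large numbers, the convex functions
$t\mapsto\|\Pi(\bg+t\bu)\|_2^2/n$ converge in probability to $\varphi$,
pointwise and hence uniformly on compact sets. Since $\varphi$ is coercive,
convexity gives $D/n\to\min\varphi=1/\delta_\infty$ in probability. By
Lemma~\ref{lem:signs}, $N/n$ has the same limit. As $p/n\to1/\delta$, the
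probability $\pi_n=\PP(N<p)$ tends to $0$ if $\delta>\delta_\infty$ and to $1$
if $\delta<\delta_\infty$.
\end{proof}

\section{Set up for the two dimensional problem}\label{app:setup}

\subsection{Proof of Lemma~\ref{lem:first}}

Let $m_y$ be the minimizer of $\ell_y$, with $m_y=-\infty$ for an increasing
loss and $m_y=+\infty$ for a decreasing one. Fix a real $z\ne m_y$. As $x$ moves
from $z$ to $m_y$, the ratio $(z-x)/\ell_y'(x)=|z-x|/|\ell_y'(x)|$ increases
continuously and strictly from $0$ to $\infty$. Indeed, $|z-x|$ increases,
$|\ell_y'(x)|$ decreases, and either the former tends to $\infty$ or the latter
to $0$. The inverse function is $\gamma\mapsto\prox[\gamma\ell_y](z)$. So
$|z-\prox[\gamma\ell_y](z)|$ increases continuously and strictly from $0$ to
$|z-m_y|$ as $\gamma$ runs over $(0,\infty)$. If $z=m_y$, it is identically zero.

For $P=\prox[\gamma\ell_Y](Z_\theta)$, comparison with the point $0$ gives
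\[
(Z_\theta-P)^2+2\gamma\ell_Y(P)\le Z_\theta^2+2\gamma\ell_Y(0),
\]
so both terms on the left are integrable. By dominated and monotone convergence,
$\gamma\mapsto\|Z_\theta-P\|$ is continuous and increases strictly from $0$ to
$\|Z_\theta-m_Y\|$. This limit is infinite because $\PP(\Omega)>0$. The value
$\sqrt\kappa\,\sigma$ is therefore taken exactly once. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

Let $\theta=(a,\sigma)$ and $\theta'=(a',\sigma')$ lie in $\Theta$. By
definition, $P_{\theta'}$ minimizes
$x\mapsto(Z_{\theta'}-x)^2+2\gamma_{\theta'}\ell_Y(x)$. Comparing with
$x=P_\theta$ and taking expectations gives
\begin{equation}\label{eq:key}
2\gamma_{\theta'}\bigl(M(\theta')-M(\theta)\bigr)\le
q_\theta(\theta'):=\|Z_{\theta'}-P_\theta\|^2-\kappa\sigma'^2 .
\end{equation}
Both claims follow from this inequality.

First fix $\theta'$. By the triangle inequality,
$q_\theta(\theta')\le(\|\theta'-\theta\|_2+\sqrt\kappa\,\sigma)^2-\kappa\sigma'^2$,
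and this bound tends to $0$ as $\theta\to\theta'$. So
$M(\theta')\le\liminf_{\theta\to\theta'}M(\theta)$.

Now fix $\theta$. Since $U$ and $G$ are orthonormal, expanding the square gives
\[
q_\theta(\theta')=(a'-a^+)^2+(1-\kappa)(\sigma'-\sigma^+)^2+c(\theta),
\]
where $c(\theta)$ does not depend on $\theta'$. Thus $T(\theta)$ is the unique
minimizer of $q_\theta$. If $T(\theta)\ne\theta$, then
$q_\theta(T(\theta))<q_\theta(\theta)=0$, and \eqref{eq:key} with
$\theta'=T(\theta)$ gives $M(T(\theta))<M(\theta)$. \qed

\section{Non-degeneracy and uniqueness}\label{app:nondeg}

For a sequence $\theta_k=(a_k,\sigma_k)$ we abbreviate $P_{\theta_k}$ to $P_k$,
and similarly for $Z$, $R$ and $\gamma$. Note that $\ell_y'>0$ everywhere if
$\ell_y$ is increasing, and $\ell_y'<0$ everywhere if it is decreasing.

\subsection{Proof of Lemma~\ref{lem:nondeg}}

If the claim fails, \eqref{eq:half} provides $\theta_k\in B$ with $\sigma_k\to0$
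and $\E[Gr_k]>\kappa$, where
\[
r_k=R_k/\sigma_k=\lambda_k\ell_Y'(P_k),\qquad
\lambda_k=\gamma_k/\sigma_k,\qquad \|r_k\|^2=\kappa .
\]
Pass to a subsequence with $a_k\to a\in\R$ and $\lambda_k\to\lambda\in[0,\infty]$.
Since $\|P_k-aU\|\le|a_k-a|+2\sigma_k\to0$, we may also assume that $P_k\to aU$
almost surely. Then $\ell_Y'(P_k)\to\ell_Y'(aU)$, and this limit is nonzero on
$\Omega$. Fatou's lemma, applied to $r_k^2$, shows that $\lambda<\infty$ and that
the almost sure limit $r=\lambda\ell_Y'(aU)$ of $r_k$ is square integrable.

By H\"older's inequality, the products $Gr_k$ are bounded in $L^{3/2}$, hence
uniformly integrable. So $\E[Gr_k]\to\E[Gr]$. But $r$ is independent of $G$, so
$\E[Gr]=0$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:unique}}

Let $\theta$ and $\theta'$ be fixed points. By \eqref{eq:fixed} and the
Cauchy--Schwarz inequality,
\[
\E[R_\theta P_{\theta'}]=\kappa\sigma\sigma'-\E[R_\theta R_{\theta'}]\ge0,
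\qquad
\E[R_\theta P_\theta]=\kappa\sigma^2-\|R_\theta\|^2=0 .
\]
Subtracting and dividing by $\gamma_\theta$ gives
$\E[\ell_Y'(P_\theta)(P_\theta-P_{\theta'})]\le0$. Add the same inequality with
$\theta$ and $\theta'$ exchanged:
\[
\E\bigl[(\ell_Y'(P_\theta)-\ell_Y'(P_{\theta'}))(P_\theta-P_{\theta'})\bigr]\le0 .
\]
As $\ell_Y'$ is strictly increasing, $P_\theta=P_{\theta'}$ almost surely. Hence
$\theta=T(\theta)=T(\theta')=\theta'$. \qed

\section{Proof of the phase transition:
Lemma~\ref{lem:threshold}}\label{app:threshold}

\begin{proof}[Proof of (i)]
Let $\theta$ be a fixed point, let $t$ attain the minimum in
\eqref{eq:threshold}, and put $V=G+tU$. Where $\Pi_Y(V)\ne V$, we have
$\Pi_Y(V)=0$, and $V$ and $R_\theta=\gamma_\theta\ell_Y'(P_\theta)$ have strictly
opposite signs. This event has positive probability, because $\PP(\Omega)>0$ and
$G$ is a Gaussian independent of $(U,Y)$. By \eqref{eq:fixed} and the
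Cauchy--Schwarz inequality,
\[
\kappa\sigma=\E[R_\theta V]<\E[R_\theta\Pi_Y(V)]
\le\sqrt\kappa\,\sigma\sqrt{\varphi(t)} .
\]
Thus $1/\delta=\kappa<\varphi(t)=1/\delta_\infty$.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that $M(\theta_k)$ is bounded while $\rho_k=\|\theta_k\|_2\to\infty$.
Then $\ell_Y(P_k)/\rho_k\to0$ in $L^1$. Along a subsequence, this convergence
holds almost surely and $\theta_k/\rho_k$ tends to a unit vector $(a,\sigma)$
with $\sigma\ge0$. By \eqref{eq:growth}, $\Pi_Y(P_k)/\rho_k\to0$ almost surely.
Dividing the inequality $|\Pi_Y(Z_k)|\le|\Pi_Y(P_k)|+|R_k|$ by $\rho_k$, we get
\[
|\Pi_Y(aU+\sigma G)|\le\liminf_k|R_k|/\rho_k\qquad\text{almost surely}.
\]
Fatou's lemma now gives
\[
\|\Pi_Y(aU+\sigma G)\|^2\le\lim_k\kappa\sigma_k^2/\rho_k^2=\kappa\sigma^2 .
\]
If $\sigma=0$, then $a=\pm1$, contrary to item 4 of Assumption~\ref{as}. If
$\sigma>0$, then $\varphi(a/\sigma)\le\kappa$, contrary to
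$\delta>\delta_\infty$.
\end{proof}

\end{document}
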